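# Keeping a Heading in a Scale-Free Gaussian World: A Universal Exponent and a Phase Transition for Large Eyes

Claude

*Autonomous unpublished manuscript*

An animal that measures its own rotation by vision must compare images of a world that is itself changing. We ask how long it can keep track of its heading. We use a frame-sampled version of the Potters–Bialek model, in which the N Fourier modes of the scene are Gaussian with time correlations $|t|^{-\alpha}$, $0<\alpha<1$. Let $m(T)$ be the best attainable mean cosine of the error in the angle turned over T frames. At any fixed signal-to-noise ratio, for any $\varepsilon>0$ and N large enough, we prove that $m(T)$ lies between $T^{-(1+\varepsilon)\eta_N}$ and $T^{-(1-\varepsilon)\eta_N}$ for all large T, where

$$\eta_N=\frac{\tan(\pi\alpha/2)}{\pi(1-\alpha)\sum_{k\le N}k^2}.$$

This exponent involves neither the light level nor the speed of the motion. If instead N is fixed, $\alpha>1/2$ and the light is dim enough, we prove that $m(T)=T^{-\alpha+o(1)}$, the exponent achieved by correlating just two frames. For $\alpha>1/2$ and large N, optimal motion estimation therefore has a phase transition as a function of the signal-to-noise ratio.

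## 1 Introduction

A fly crossing a meadow is turned again and again by gusts of wind. It can measure each turn by comparing successive images, but the errors add up. A fixed landmark would stop this accumulation. Grass, shadows and clouds all change, however, each on its own time scale. This paper asks how well a heading can be kept when features of every lifetime are present and none is permanent.

### 1.1 Physical limits on keeping a heading

Potters and Bialek [16] formulated visual motion estimation as statistical mechanics, with the photoreceptor signals acting as external fields. They found a correlator [10] at low signal-to-noise ratio (SNR) and a ratio of derivatives at high SNR. They attributed the smooth crossover to the absence of a phase transition. They also argued that the noise in the estimate falls inversely with the number of receptors. Their velocity noise is nonzero at zero frequency, so the integrated error diffuses.

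In their explicit model every spatial mode has a finite correlation time. Natural movies have approximately power-law temporal spectra [7]. We show that in a Gaussian world with no correlation time the long-time behavior is qualitatively different.

### 1.2 The problem and the results

The eye sees the Fourier modes $k=1,\dots,N$ of a panoramic scene. These are independent, centered, circular complex Gaussian processes with

$$\mathbb E\,C_k(s)C_k(t)^*=|s-t|^{-\alpha},\qquad 0<\alpha<1. \tag{1}$$

Their spectrum is proportional to $|\omega|^{-\beta}$, where $\beta=1-\alpha$. Frame $t\in\mathbb Z$ is the interval $[t-\frac12,t+\frac12]$, and $C_t\in\mathbb C^N$ is the integral of C over it.

A rotation acts by $(g_\psi x)_k=e^{ik\psi}x_k$. The heading $\theta$ is an independent stationary Brownian motion on the circle, with diffusion constant $D>0$. The data are

$$U_t=\sqrt R\,g_{\theta(t)}C_t+\xi_t=g_{\theta(t)}X_t . \tag{2}$$

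Here $\xi$ is standard complex white noise and R is the SNR. The process X is $\sqrt R\,C_t$ plus white noise, and is independent of $\theta$.

We estimate $\Delta=\theta(T)-\theta(0)$ from all the data, past and future, and measure performance by

$$m(T)=\sup_{\hat\Delta}\mathbb E\cos(\hat\Delta-\Delta)=\mathbb E\left|\mathbb E[e^{i\Delta}\mid U]\right|. \tag{3}$$

Put

$$\kappa=\sum_{k=1}^Nk^2,\qquad J=\frac{\beta\tan(\pi\beta/2)}{2\pi},\qquad \eta_N=\frac1{2\pi^2J\kappa}. \tag{4}$$

**Theorem 1.** *Let $0<\alpha<1$ and $D,R,\varepsilon>0$. There is $N_0$ such that, for each fixed $N\ge N_0$ and all sufficiently large T,*

$$T^{-(1+\varepsilon)\eta_N}\le m(T)\le T^{-(1-\varepsilon)\eta_N}.$$

A Gaussian error with this mean cosine would have variance about $2\eta_N\log T$. With $2N+1$ receptors at spacing $\phi_0$ we have $\eta_N\asymp\phi_0^2/N$, so the $1/N$ law of [16] reappears in an exponent. Time tends to infinity with the eye fixed, far beyond the range in which the total error is small enough to linearize.

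**Theorem 2.** *Let $1/2<\alpha<1$, $D>0$ and $N\ge1$. There is $R_0>0$ such that $m(T)=T^{-\alpha+o(1)}$ whenever $0<R\le R_0$.*

**Corollary.** *Let $1/2<\alpha<1$ and $D>0$. For all sufficiently large N there is $R_c(N)\in(0,\infty)$ such that*

$$\eta(R)=\liminf_{T\to\infty}\frac{-\log m(T)}{\log T}$$

*equals $\alpha$ for $R<R_c$ and is smaller than $\alpha$ for $R>R_c$. The susceptibility $\sum_Tm(T)^2$ is finite for $R<R_c$ and infinite for large R. Moreover $R_c(N)\to0$ as $N\to\infty$.*

### 1.3 Relation to earlier work

The program of [16] has been continued by sampling the optimal local velocity estimator from natural movies [18]. For a static scene there are Cramér–Rao and Ziv–Zakai bounds for aligning many frames [2], a sample-complexity transition [17], and a Bayesian model of image stabilization [5]. In those problems all frames share one template. Here every template eventually becomes useless.

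Nahum and Jacobsen [13] studied inference on critical classical systems by replica and renormalization group methods. Wiese, Das and Nahum [20] include long-range models. The condition $\alpha>1/2$ is what their power counting suggests: the leading rotation-invariant observable has dimension $\alpha$, and measuring it weakly should be irrelevant when $2\alpha>1$. Rigorous results on related inference problems include synchronization from independent edge measurements [1, 9] and reconstruction of the planar free field from its fractional part [8]. We know of no earlier result giving the exponent (4) or a transition for heading estimation in a changing scene.

We borrow several tools:

- complex translations from McBryan and Spencer [12];
- the half-plane extension of Caffarelli and Silvestre [6];
- hierarchical alignment, used for grids in [1];
- the dominance of the linear Hermite term in long-memory sums [19];
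- splitting of a Markov kernel [15] and exchange of two samples [3].

## 2 Simple Calculations

Throughout, K and c denote positive constants that may change from line to line.

### 2.1 Two frames

Let $\gamma_t=\mathbb E\,C_{k,t}C_{k,0}^*\sim|t|^{-\alpha}$. Estimate $\Delta$ by the phase of $U_{1,T}U_{1,0}^*$. The error is the phase difference of two circular Gaussians with correlation coefficient $R\gamma_T/(1+R\gamma_0)$. Its mean cosine is asymptotic to $\pi/4$ times this coefficient. Hence, for every $R>0$,

$$m(T)\ge cT^{-\alpha}. \tag{5}$$

An observer can always add noise, so $m(T)$ is nondecreasing in the SNR of each mode. Together with (5) and the two theorems, this proves the Corollary.

Monotonicity also extends Theorem 1 to unequal SNRs $R_k\ge R$, and Theorem 2 to $0<R_k\le R_0$. Within these bounds the optics and the spatial spectrum of the scene play no role.

### 2.2 The stiffness of the heading

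The sequence $\gamma_t$ has spectrum

$$c_\beta\sum_{j\in\mathbb Z}\frac{4\sin^2(\omega/2)}{|\omega+2\pi j|^{2+\beta}},\qquad c_\beta=2\Gamma(\beta)\cos\frac{\pi\beta}2 .$$

Its reciprocal is smooth away from zero, and near zero differs from $|\omega|^\beta/c_\beta$ by a $C^2$ function. The Fourier coefficients of the reciprocal therefore satisfy

$$Q_t=-J|t|^{\alpha-2}+O(t^{-2}),\qquad -Q_t\gamma_t\sim Jt^{-2}. \tag{6}$$

The product $-Q_t\gamma_t$ is the mean coupling between headings t frames apart. It is an inverse-square law for every $\alpha$, and the amplitude of the scene cancels from it. This is the origin of the universal exponent.

### 2.3 Scale as a Markov variable

Realize each $C_k$ as the boundary value of a Gaussian field $\Phi_k$ on the half-plane $\{(t,y):y>0\}$, with action proportional to $\int y^\alpha|\nabla\Phi_k|^2$ [6].

Take polar coordinates about any $t_0$ and expand $r^{\alpha/2}\Phi_k$ in Gegenbauer polynomials of index $\alpha/2$. The action separates into terms $\int(|f_n'|^2+(n+\alpha/2)^2|f_n|^2)\,d\log r$. The normalized coefficients $O_{kn}(r)$ are thus independent Ornstein–Uhlenbeck processes in $\log r$, and

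$$\mathbb E\,O_{kn}(r)O_{kn}(r')^*=(r/r')^{n+\alpha/2}\quad(r\le r'),$$

$$C_k(t_0\pm r)=r^{-\alpha/2}\sum_{n\ge0}(\pm1)^nw_nO_{kn}(r),\qquad\sum_n w_n^2x^n=(1-x)^{-\alpha}. \tag{7}$$

The series is understood after integration in time. It reproduces (1), and $w_n\le1$.

Attach the noise of each frame to that frame. The inside and outside of a semicircle are then independent given $O(r)$. We use the following consequences of Mehler's formula and Nelson's hypercontractive theorem [11, 14]. Let f be a function of the Gaussian variables inside radius r, and let $r'>r$.

**(a)** Conditioning on the outside of radius $r'$ shrinks the $L^2$ norm of the nth Wiener chaos component of f by at least the factor $(r/r')^{n\alpha/2}$. If f is orthogonal to all $O_{k0}(r)$ and their conjugates, the factor for $n=1$ improves to $(r/r')^{1+\alpha/2}\le(r/r')^\alpha$.

**(b)** On the nth chaos, $\|f\|_p\le(p-1)^{n/2}\|f\|_2$ for $p\ge2$.

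**(c)** Call the annulus a *gap* if $(r/r')^{\alpha/2}\le1/2$. Functions on opposite sides of a gap have correlation at most 1/2 and satisfy $\mathbb E|ff'|\le\|f\|_{3/2}\|f'\|_{3/2}$. Equivalently, conditioning across a gap is a contraction from $L^{3/2}$ to $L^3$.

Iterate (c) using Hölder's inequality and the Markov property. For functions of successive regions separated by gaps, this gives

$$\mathbb E\prod_j|f_j|\le\prod_j\|f_j\|_3 . \tag{8}$$

## 3 Optimal Estimation with a Large Eye

This section proves Theorem 1. We first bound all estimators and then construct one that meets the bound.

### 3.1 A limit on every estimator

By monotonicity we may take noiseless data, $U_t=g_{\theta(t)}C_t$. Put

$$\rho(t)=1+\operatorname{dist}(t,\{0,T\}),\qquad a_t=\pm\eta_N\log_+\frac T{4\rho(t)},$$

with the minus sign for $t<T/2$ and the plus sign otherwise. Reveal $\theta(t)$ wherever $a_t=0$. The remaining finitely many angles have conditional density proportional to

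$$\prod_tp(\theta(t+1)-\theta(t))\;\exp\Big[-\sum_{k,s,t}Q_{s-t}\,e^{ik(\theta(s)-\theta(t))}U_{k,s}^*U_{k,t}\Big].$$

Here p is the heat kernel on the circle, and we keep only terms that involve an unrevealed angle.

This density is entire and periodic, so we may shift $\theta\to\theta+ia$. We have $|p(x+iy)|\le e^{y^2/4D}p(x)$, and $\sum(a_{t+1}-a_t)^2$ is bounded. Taking absolute values and averaging over the data gives

$$m(T)\le KT^{-2\eta_N}\prod_k\mathbb E\exp\Big[-\sum_{s,t}\mathsf B^k_{st}C_{k,s}^*C_{k,t}\Big], \tag{9}$$

where $\mathsf B^k_{st}=Q_{s-t}\,[\cosh k(a_s-a_t)-1]$.

Fix k and write $\mathsf B=\mathsf B^k$, $\Sigma_{st}=\gamma_{s-t}$ and $\mu=k\eta_N=O(N^{-2})$. The matrix $\mathsf B$ has finite rank. The logarithm of the kth factor in (9) is $\sum_{n\ge1}(-1)^n\operatorname{tr}(\mathsf B\Sigma)^n/n$, whose convergence we now check.

Let $\mathcal S_i=\{t:2^i\le\rho(t)<2^{i+1}\}$. For $\mu\le1/8$ we have $\cosh\mu x-1\le K\mu^2\min(x^2,1)e^{|x|/4}$. With (6) this gives

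$$|\mathsf B_{st}|\le K\mu^2\,2^{j(\alpha-2)}2^{(j-i)/4}\qquad(s\in\mathcal S_i,\ t\in\mathcal S_j,\ i\le j).$$

There are three cases.

- If $a_sa_t<0$, then $|s-t|\ge T/2$ and $|a_s-a_t|\le\eta_N\log(T^22^{-i-j})$.
- Otherwise, if $j\le i+2$, then $|a_s-a_t|\le K\eta_N\min(1,2^{-j}|s-t|)$.
- Otherwise $|s-t|\ge c2^j$ and $|a_s-a_t|\le\eta_N(j-i+1)\log2$.

Put $v_i=2^{-i(1-\alpha/2)}1_{\mathcal S_i}$. Then, entry by entry,

$$|\mathsf B|\le K\mu^2\sum_{\min(i,j)\le\log_2T}2^{-|i-j|/4}\,v_iv_j^{\mathsf T},\qquad v_i^{\mathsf T}\Sigma v_j\le K2^{-\alpha|i-j|/2}.$$

Since $\Sigma$ has positive entries, $|\operatorname{tr}(\mathsf B\Sigma)^n|\le(K\mu^2)^n\log T$. The terms with $n\ge2$ therefore total $O(\mu^4\log T)$.

For $n=1$ use (6) and Riemann sums in each shell, dominated by the same estimate. Each of the four half-lines leaving 0 and T contributes equally, so

$$\lim_{T\to\infty}\frac{-\operatorname{tr}\mathsf B\Sigma}{\log T}=4J\int_{\mathbb R}\frac{\cosh(\mu\log|x|)-1}{(1-x)^2}\,dx=2\pi^2J\mu^2+O(\mu^4).$$

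We used $\int_{\mathbb R}(1-x)^{-2}\log^2|x|\,dx=\pi^2$. Summing over k in (9),

$$\limsup_{T\to\infty}\frac{\log m(T)}{\log T}\le-2\eta_N+2\pi^2J\kappa\eta_N^2+O(N^5\eta_N^4)=-\eta_N\big(1-O(N^{-4})\big).$$

This is the upper bound in Theorem 1.

### 3.2 Correlating two blocks

First rotate each frame so that its first Fourier component is positive. The result is $U'_t=g_{\theta'(t)}X_t$, where $\theta'(t)=-\arg X_{1,t}$. Since $\theta(t)=\theta'(t)+\arg U_{1,t}$, it suffices to estimate $\theta'(T)-\theta'(0)$ from $U'$. The rest of this section therefore involves only Gaussian variables.

On $\mathbb C^N$ put

$$|x|=\max_k|x_k|,\qquad\langle x,y\rangle=\frac1N\operatorname{Re}\sum_kx_ky_k^*,\qquad(\partial x)_k=\frac{ik}Nx_k,$$

and $\operatorname{dist}(x,y)=\min_\psi|x-g_\psi y|$. Let $\sigma(x,y)$ be the angle $\psi$ that maximizes $\langle x,g_\psi y\rangle$. Break ties by minimizing $\psi+\arg y_1$ in $[0,2\pi)$.

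We write $\lesssim$ for inequality up to a factor $K(\log N)^K$. For random quantities, the inequality may fail on an event whose probability is smaller than every power of N. Such events can be ignored in our $L^p$ estimates, because each estimate involves polynomially many variables with polynomially bounded moments. Constants may depend on $\alpha$ and R, but not on the positions or lengths of blocks.

**Lemma 1.** *Let $H(u)=N^{-1}\sum_k\cos(ku/N)$ for $|u|\le\pi N$, and let $\nu=\kappa/N^3\ge1/3$. If $\|h\|_{C^2}$ is below an absolute constant, every maximizer of $H+h$ satisfies*

$$u=\nu^{-1}h'(0)\,\big(1+O(\|h\|_{C^2})\big).$$

*Proof.* We have $H\le1-2\nu u^2/\pi^2$ for $|u|\le\pi$, and $H\le1/2$ beyond that. So a maximizer lies in a neighborhood of zero on which $(H+h)''\le-\nu/2$, and $|u|\le K|h'(0)|$. Now expand $(H+h)'(u)=0$, using $|H'''|\le1$. ∎

A *block* b is an interval of $L_b$ frames. We attach to it three objects.

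- $A_b$ is the sum of X over b, normalized to unit variance per mode.
- $\mathcal F_b$ is generated by the field and noise in the half-disc with diameter b.
- $P_b$ is the multiple of the vector $(O_{k0})_k$ on that semicircle for which $\mathbb E A_{b,k}P_{b,k}^*=1$. By (7) its variance is bounded.

Call two disjoint blocks at center distance d *admissible* if they have equal lengths or if $\tau=\max(L_b,L_{b'})/d\le1/4$. For such blocks

$$\gamma:=\mathbb E A_{b,k}A_{b',k}^*\asymp(L_bL_{b'})^{\alpha/2}d^{-\alpha},\qquad A_{b'}=\gamma(P_b+\tau V)+V'. \tag{10}$$

Here V and V′ are Gaussian vectors with independent components of bounded variance, and V′ is independent of $\mathcal F_b$.

To see this, take $V'=A_{b'}-\mathbb E[A_{b'}|\mathcal F_b]$. If $\tau>1/4$, then $\gamma\asymp1$ and there is nothing more to prove. If $\tau\le1/4$, the term $n=0$ of (7) contributes $\gamma'P_b$ to the conditional mean, with $\gamma'\asymp\gamma$. The other terms contribute $O(\gamma\tau)$. Taking the covariance with $A_b$ shows that $\gamma'=\gamma(1+O(\tau))$.

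An *image* of b is a vector $Y_b$, computed from the frames of $U'$ in b, with $|Y_b|\le\log N$. For the analysis only, define its orientation and error by

$$\psi_b=\sigma(Y_b,P_b),\qquad Y_b=g_{\psi_b}(A_b+E_b).$$

Also put

$$\ell_b=\frac{\langle A_b,\partial P_b\rangle}{N\nu},\qquad n_{bb'}=\frac1{\kappa\gamma}\sum_kk\operatorname{Im}(A_{b,k}A_{b',k}^*). \tag{11}$$

These are centered sums of independent terms, so $|\ell_b|\lesssim N^{-3/2}$ and $|n_{bb'}|\lesssim\gamma^{-1}N^{-3/2}$.

**Lemma 2.** *(i) We have $|E_b|\lesssim\operatorname{dist}(Y_b,A_b)+N^{-1/2}$. If $Y_b=g_\phi A_b$, then $|\psi_b-\phi|\lesssim N^{-3/2}$.*

*(ii) For admissible blocks, $u_{bb'}=N(\sigma(Y_b,Y_{b'})-\psi_b+\psi_{b'})$ maximizes $H+h$ for a function h satisfying*

$$\|h\|_{C^2}\lesssim|E_b|+|E_{b'}|+\gamma^{-1}\big(N^{-1/2}+|E_b||E_{b'}|\big),$$

$$\big|\nu^{-1}h'(0)-N(n_{bb'}-\ell_b+\ell_{b'})\big|\lesssim(\tau+\gamma^{-1}N^{-1/2})(|E_b|+|E_{b'}|)+\gamma^{-1}|E_b||E_{b'}|.$$

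*Proof.* By Bernstein's inequality and a net in u, the functions $\langle A_b,e^{u\partial}P_b\rangle-H$ and $\langle A_b,e^{u\partial}A_{b'}\rangle-\gamma H$ have $C^2$ norm $\lesssim N^{-1/2}$.

For (i), let $\phi$ attain $\operatorname{dist}(Y_b,A_b)$. Lemma 1 gives $\min(1,N|\psi_b-\phi|)\lesssim\operatorname{dist}(Y_b,A_b)+N^{-1/2}$, and both claims follow.

For (ii), set $H+h=\gamma^{-1}\langle A_b+E_b,e^{u\partial}(A_{b'}+E_{b'})\rangle$. Insert (10) in the term that pairs $E_b$ with $A_{b'}$. Since V′ is independent of $E_b$, the function $\langle E_b,e^{u\partial}V'\rangle$ has $C^2$ norm $\lesssim N^{-1/2}|E_b|$. Treat the other cross term symmetrically. As $|E_b|\lesssim1$, this proves the first bound.

Up to the stated error, it also shows that $h'(0)$ equals

$$\gamma^{-1}\langle A_b,\partial A_{b'}\rangle+\langle E_b,\partial P_b\rangle-\langle E_{b'},\partial P_{b'}\rangle .$$

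The definition of $\psi_b$ gives $\langle A_b+E_b,\partial P_b\rangle=0$, which proves the second bound. ∎

The factor $\tau$ is what makes the construction stable. Seen from far away, the error in an image mainly redefines its orientation.

### 3.3 Renormalized images

Set

$$c_0=\tfrac12\min(\alpha,\beta),\qquad p=\lceil1000/c_0\rceil,\qquad M=\lceil N^{1/100}\rceil,\qquad e_N=M^3N^{-1/2}.$$

**Lemma 3.** *For N large, every block of length $M^j$, $j\ge0$, has an image with $\|\operatorname{dist}(Y_b,A_b)\|_p\le e_N$.*

*Proof.* We use induction on j, with the same rule for all blocks of a given length. For a single frame, normalize $U'_t$ and clip each component to the disc of radius $\log N$.

Now let B consist of M blocks b for which the claim holds. Then $A_B=S^{-1}\sum_bA_b$ with $S\ge cM^{1-\alpha/2}$. Lemma 2 gives $\|E_b\|_p\lesssim e_N$.

Let $\Lambda$ be the deterministic diagonal matrix with entries $\mathbb E E_{b,k}P_{b,k}^*$, which are $\lesssim e_N$. Put $E_b^\perp=E_b-\Lambda A_b$. Rotating the scene and the noise together by $g_\phi$ fixes $U'$ and sends $E_b$ to $g_\phi E_b$. Hence each component of $E_b^\perp$ has mean zero and is orthogonal to all components of $P_b$ and $P_b^*$.

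Take the first, middle and last blocks as references. For each reference r form the candidate

$$Y^{(r)}=(1+\Lambda)^{-1}S^{-1}\sum_bg_{-\sigma(Y_b,Y_r)}Y_b,$$

using zero shift when $b=r$. Then

$$g_{-\psi_r}Y^{(r)}-A_B=(1+\Lambda)^{-1}S^{-1}\sum_b\Big[E_b^\perp+(g_{-u_{br}/N}-1)(A_b+E_b)\Big]. \tag{12}$$

*Old errors.* Fix an integer $d_0$ with $d_0^\alpha\ge4p$, and split the blocks into residue classes modulo $d_0$. Within one class, the half-discs enlarged by the factor $d_0$ are disjoint. Let $f_b$ be the conditional mean of $E^\perp_{b,k}$ given their common exterior.

The differences $E^\perp_{b,k}-f_b$ are conditionally independent and centered. By the Marcinkiewicz–Zygmund inequality, their sum has $L^p$ norm $\lesssim\sqrt M\,e_N$.

Let $f_{b,n}$ be the nth chaos component of $f_b$. For blocks d lengths apart, apply (a) to both half-discs enlarged by the factor d. This gives

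$$|\mathbb E f_{b,n}f_{b',n}^*|\le d^{-\alpha\max(n,2)}\|E_{b,k}^\perp\|_2^2 .$$

For $b=b'$ the same bound holds with $d=d_0$. Sum over $b,b'$, apply (b), and sum over n. Then take the maximum over k, which costs a factor $N^{1/p}$. We obtain

$$S^{-1}\Big\|\sum_bE_b^\perp\Big\|_p\lesssim N^{1/p}S^{-1}\Big(M\sum_{d\le M}d^{-2\alpha}\Big)^{1/2}e_N\lesssim N^{1/p}M^{-c_0}e_N .$$

*Alignment errors.* Call b *bad* if $|E_b|>(\log N)^{-K_1}$, for a large constant $K_1$. If neither b nor r is bad and they are d lengths apart, Lemmas 1 and 2 give

$$\min(1,|u_{br}|)\lesssim d^{-1}(|E_b|+|E_r|)+d^\alpha\big(N^{-1/2}+|E_b||E_r|\big).$$

When the last term is too large for Lemma 1, this inequality is trivial.

For $d<d_0$ the product $|E_b||E_r|$ is absorbed in the first term. For $d\ge d_0$, property (c) and $|E_b|\lesssim1$ bound its $L^p$ norm by $\|E_b\|_{3p/2}^2\lesssim e_N^{4/3}$.

A block is bad with probability $\lesssim e_N^p$. By (c), two blocks at distance at least $d_0$ are both bad with probability $\lesssim e_N^{4p/3}$. The number of bad blocks therefore has $L^p$ norm $\lesssim M^{1/p}e_N+M^2e_N^{4/3}$. Each bad block contributes at most $2\log N$ to the second sum in (12).

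On the event that r is not bad, the $L^p$ norm of (12) is thus

$$\lesssim N^{1/p}M^{-c_0}e_N+M^{1/p-1/2}e_N+M^2\big(N^{-1/2}+e_N^{4/3}\big).$$

This is smaller than $e_N$ by a power of N.

*Selection.* Choose a member of the closest pair among the three candidates. If two candidates are within some distance of $A_B$, the chosen one is within three times that distance. Clip it to obtain $Y_B$. Clipping does not increase the distance when $|A_B|\le\log N$. The event that two references are bad contributes $\lesssim e_N^{4/3}$ in $L^p$. The induction closes for large N, uniformly in j. ∎

### 3.4 The optimal weights

Regard $\mathbb R\setminus\{0\}$ as a multiplicative group with measure $d^\times x=dx/|x|$. The process $\tilde C(t)=|t|^{\alpha/2}C(t)$ is stationary on this group, with integrable covariance $G(x)=|x|^{\alpha/2}|1-x|^{-\alpha}$.

**Lemma 4.** *For each $\varepsilon>0$ there is a real continuous $\varphi$, compactly supported away from 0 and 1, such that $\varphi(1/x)=-\varphi(x)$ and*

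$$\int\varphi\,G\log|x|\;d^\times x=1,\qquad\|\varphi*G\|_2^2\le\frac{1+\varepsilon}{\pi^2J}.$$

The proof is in the Appendix. Fix such a $\varphi$; constants may now depend on it. Define the antisymmetric flow

$$F(s,t)=\frac{\varphi(s/t)\,G(s/t)}{|st|}.$$

Oddness under inversion gives $\int F(s,t)\,dt=0$. The normalization gives $\iint_{|s|<r<|t|}F=-1$ for every r. So F carries unit flux through all scales.

### 3.5 Reading out the heading

Partition the frames into maximal M-adic blocks with $L_b\le\max(1,\rho_b/M^5)$, where $\rho_b=\min_b\rho$. Maximality gives $L_b\ge\rho_b/(2M^6)$.

A *link* is a pair of distinct blocks for which $\rho_b$, $\rho_{b'}$ and their distance agree within a fixed large factor. For large N, links are admissible and have $\gamma\ge cM^{-6}$. They have $\tau\le KM^{-5}$ when $\rho_b\ge M^5$.

Put $\tilde\psi_b=\psi_b-\ell_b$, except at the frames 0 and T, where we put $\tilde\psi_b=\theta'$. The error of a link is

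$$x_{bb'}=\sigma(Y_b,Y_{b'})-\tilde\psi_b+\tilde\psi_{b'}\in(-\pi,\pi].$$

Lemmas 1–3 give

$$\|x_{bb'}\|_{36}\lesssim M^6N^{-3/2},\qquad\|x_{bb'}-n_{bb'}\|_{36}\lesssim M^{-2}N^{-3/2}\quad\text{if }\rho_b\ge M^5. \tag{13}$$

Indeed, the largest term in the second bound is $\tau e_N/N$. By Markov's inequality in $L^{p/2}$, the hypothesis of Lemma 1 fails with probability at most $N^{-800}$, which is negligible here.

**The estimator.** Restrict F to $1\le|s|,|t|\le T/4$, subtract its translate by T, and integrate over pairs of blocks. This gives antisymmetric weights on links. Their divergence is confined to blocks with $\rho_b\le K$ or $\rho_b\asymp T$. Its total is $-1$ near 0 and $+1$ near T. Adding a bounded amount of flow on links in these regions, we obtain weights with

$$\sum_{b'}F_{bb'}=1_{b=\{T\}}-1_{b=\{0\}}. \tag{14}$$

The total absolute weight in each dyadic shell of $\rho$ is bounded.

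Angles cannot be averaged directly, so we first unwrap them. Join 0 to T by a path of links that visits each dyadic shell around either endpoint once. Attach each other block in use to this path by a link. Sum the measured shifts along this tree to get provisional angles $\hat\psi_b$. Our estimate is

$$\hat\psi_{\{T\}}-\hat\psi_{\{0\}}+\frac12\sum_{b,b'}F_{bb'}\big[\sigma(Y_b,Y_{b'})-\hat\psi_b+\hat\psi_{b'}\big],$$

with each bracket reduced to $(-\pi,\pi]$.

Modulo $2\pi$, each bracket is the sum of the link errors around a cycle of bounded length. It equals that sum unless Lemma 1 fails on the cycle. By (14) the errors of the tree cancel. The error of the estimate is therefore

$$\frac12\sum_{b,b'}F_{bb'}x_{bb'}$$

plus corrections from wrapped cycles, which have $L^{36}$ norm $O(N^{-10})$ in each shell.

**Its error.** Group the terms by the position of b, into shells of a large constant ratio. Order the shells outward from 0, through one middle group, and inward to T. This writes the error as $\mathcal E_1+\dots+\mathcal E_n$ with $n\le K\log T$. By (13), $\|\mathcal E_j\|_{36}\le N^{-1.4}$.

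There are increasing regions $\mathcal P_j$ and decreasing regions $\mathcal Q_j$, each a half-disc about 0 or T or the complement of one, with these properties:

- $\mathcal E_j$ is measurable both in $\mathcal P_j$ and in $\mathcal Q_j$.
- $\mathcal P_j$ contains the boundary of $\mathcal Q_{j+1}$.
- A gap separates $\mathcal P_j$ from $\mathcal Q_{j+2}$.

By (c) and the Markov property, functions of $\mathcal P_i$ and $\mathcal Q_j$, $j>i$, have correlation at most $2^{-(j-i-1)}$.

**Lemma 5.** *For real variables with this structure, if $\|\mathcal E_j\|_{36}\le\delta$ for all j and $\delta$ is below an absolute constant, then*

$$\log\big|\mathbb E\,e^{i\sum\mathcal E_j}\big|=-\tfrac12\operatorname{Var}\sum\mathcal E_j+O(n\delta^3).$$

This is also proved in the Appendix. It remains to compute the variance.

Consider a shell about 0 with $\rho\ge M^5$, away from the middle group. By (13) we may replace $x_{bb'}$ by $n_{bb'}$. By (11) the result is a quadratic form in the scene plus noise. Its kernel on $b\times b'$ is the average of F divided by the average of $|s-t|^{-\alpha}$.

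Rescale the shell to unit size. As $N\to\infty$ this kernel converges boundedly and in measure to $F(s,t)|s-t|^\alpha$, uniformly over shells. The white noise makes a relative contribution $O(\rho^{-\beta/2})$. Since the modes are independent, $\mathcal E_j$ differs by $o(N^{-3/2})$ in $L^2$ from

$$\frac1{2\kappa}\sum_kk\operatorname{Im}\int_{s\in\text{shell}}\int\varphi(s/t)\,\tilde C_k(s)\tilde C_k(t)^*\,d^\times t\;d^\times s .$$

By stationarity and Wick's formula, the sum of these terms has asymptotic variance $\|\varphi*G\|_2^2/4\kappa$ per unit of $d^\times s$. The shells about 0 have total measure $2\log T+O_N(1)$, and so do those about T. The number of other shells does not grow with T. Using the decay of correlations for the remainders, we get

$$\limsup_{T\to\infty}\frac{\operatorname{Var}\sum\mathcal E_j}{\log T}\le\frac{1+\varepsilon}{\pi^2J\kappa}+o(N^{-3})=2(1+\varepsilon)\eta_N+o(N^{-3}).$$

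In Lemma 5, $\delta^3=N^{-4.2}=o(\eta_N)$. Subtracting a constant from the estimate makes $\mathbb E e^{i\sum\mathcal E_j}$ positive, and then it equals the mean cosine. Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

## 4 Low Signal-to-Noise Ratio

We now prove Theorem 2. In this section N is fixed, constants may depend on $N,D,\alpha$, and $|\cdot|$ is the Euclidean norm. Each frame may have its own SNR $R_t\in[0,R]$. Setting $R_t=0$ deletes a frame.

### 4.1 Correlations between scales

For a center $t_0\in\mathbb Z$ and a half-integer radius r, the *full state* consists of $O(r)$ and $\theta(t_0\pm r)$. Given it, the inside and outside are independent.

The symmetry $(\theta,\Phi)\to(\theta+\psi,g_{-\psi}\Phi)$ preserves the law and fixes the data. The *reduced state* is the orbit of the full state. Given it, all invariant inside variables, including the data, are independent of the outside. This is because their conditional law given the full state depends only on its orbit.

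We write $Z_r$ for either kind of state. Fix a positive exponent $a<\alpha/2$ for full states, or $a<\alpha$ for reduced states.

Let $\Psi^0_{r,r'}$ be the density of the law of $(Z_r,Z_{r'})$ relative to the product of its marginals, and put $x=r/r'<1$. Outside an event of probability smaller than every power of x, we have $|O_{kn}|\le(n+1)x^{-\varepsilon}$ at both radii for all $k,n$. The explicit Gaussian density then gives, for full states,

$$\Psi^0_{r,r'}=1+2x^{\alpha/2}\operatorname{Re}\sum_kO_{k0}(r)O_{k0}(r')^*+O(x^{\alpha-4\varepsilon}).$$

The heading contributes only a factor $1+O(e^{-c/x})$. For reduced states we average over rotations of one argument, which removes the middle term. In both cases, uniformly in r,

$$\mathbb P\big(\Psi^0_{r,r'}>1+\tfrac12x^a\big)\ \text{ is smaller than every power of }x\text{ as }x\to0. \tag{15}$$

Let M now be a large odd integer, and put $\delta=M^{-a}\le1/4$. A *step* is a triple of radii $r,Mr,M^2r$, together with the data y between the first and the last. Define $\Psi^y$ as we defined $\Psi^0$, with all laws conditioned on y. Bayes' rule gives

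$$\Psi^y_{r,r'}=\Psi^0_{r,r'}\,\Xi,\qquad\Xi=\frac{p(y|Z_r,Z_{r'})\,p(y)}{p(y|Z_r)\,p(y|Z_{r'})}. \tag{16}$$

Call the step *weak* if

$$\mathbb P(\Psi^y_{r,Mr}>1+\delta)+\mathbb P(\Psi^y_{Mr,M^2r}>1+\delta)+\mathbb P(\Psi^y_{r,M^2r}>1+\delta^2)\le\delta^{200}.$$

By (15), for fixed large M a step is weak whenever its three ratios $\Xi$ are close enough to 1 in probability.

### 4.2 Weak steps erase information

**Lemma 6.** *Let M be large and $r_j=M^{2j}r_0$. Suppose the n steps from $r_0$ to $r_n$ are weak. Let f be a variable inside $r_0$, invariant if the states are reduced, and let W be any variable outside $r_n$. Then for $1<q\le\infty$,*

$$\mathbb E\big|\mathbb E[f|U,W]-\mathbb E[f|U]\big|^2\le4\|f\|_{2q}^2\,(101\delta^4)^{n(1-1/q)}.$$

*Proof.* Consider one step, with states $Z,V,Z'$ and densities $\Psi_1,\Psi_2,\Psi$ in the order above. Let $\pi$ be the law of V given y. Then

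$$\Psi(z,z')=\int\Psi_1(z,v)\Psi_2(v,z')\,\pi(dv).$$

Let $\mathcal G$ be the set of z for which $\mathbb P(\Psi_1>1+\delta\mid Z=z,y)\le\delta^2$. Define $\mathcal G'$ in the same way from $\Psi_2$.

For $z\in\mathcal G$, the nonnegative function $1+\delta-\min(\Psi_1(z,\cdot),1+\delta)$ has integral at most $\delta+\delta^2$. The same holds for $z'\in\mathcal G'$. Expanding the product of the two truncated densities gives

$$\Psi\ge(1+\delta)^2(1-2\delta)\ge1-4\delta^2\quad\text{on }\mathcal G\times\mathcal G'.$$

When $(Z,Z')\in\mathcal G\times\mathcal G'$, use an independent coin to declare the step *cut* with probability $(1-4\delta^2)/\Psi(Z,Z')$. The cut part of the kernel is $(1-4\delta^2)1_{\mathcal G}(z)1_{\mathcal G'}(z')$, a product. So, given the data and a cut, the two sides of the step are independent.

Call the step *good* if $(Z,Z')\in\mathcal G\times\mathcal G'$ and $\Psi\le1+\delta^2$. A good step is cut with probability at least $1-5\delta^2$. By Markov's inequality, a step fails to be good with probability at most $\delta^{198}$.

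Apply (8) to alternate steps. The heading costs a factor 2 per gap, because its joint density across a step is at most twice the product density. Hence any given l steps all fail to be good with probability at most $(2\delta^{66})^{l/2}$.

Let sample 1 be the true configuration. Let sample 2 be an independent draw from the posterior given U. The difference to be bounded is $\mathbb E[f^1-f^2\mid U,W]$.

Suppose some step is cut in both samples. Condition on the outermost such step and on everything beyond it. The inner parts of the two samples then have the same law, so this event contributes zero. Only the event $\mathcal N_{12}$ of having no common cut remains.

Let (3,4) be a conditionally independent copy of the pair (1,2), given U and W. The mean square difference equals

$$\mathbb E\big[(f^1-f^2)\cdot(f^3-f^4)^*;\ \mathcal N_{12}\cap\mathcal N_{34}\big].$$

Each sample, taken together with U, has the original law. Average over the coins, expand the product, and apply Hölder's inequality across the four samples:

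$$\mathbb P(\mathcal N_{12}\cap\mathcal N_{34})\le\mathbb E\prod_j\Big(100\delta^4+\sum_{i=1}^41_{\{j\text{ not good in }i\}}\Big)\le\big(100\delta^4+4(2\delta^{66})^{1/8}\big)^n.$$

This is at most $(101\delta^4)^n$. One more application of Hölder's inequality finishes the proof. ∎

### 4.3 Dim light makes every reduced step weak

Use reduced states and $r_0=1/2$. Since $\alpha>1/2$, we may take $a>1/2$. Choose q and then M so large that

$$(101M^{-4a})^{1-1/q}\le M^{-2(1+c_1)}\quad\text{for some }c_1>0.$$

We show that for small R all steps are weak, for every center and every choice of $R_t\le R$. The proof is by induction on the outer radius.

Let W consist of the three full states of a step. For a frame t in that step, let $d(t)$ be its distance from the nearest of the three semicircles. Then W lies outside the half-disc of radius $d(t)$ about t. All steps within this half-disc are weak, by the induction hypothesis.

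The signal $f=g_{\theta(t)}C_t$ is invariant. Let $U_I$ be any finite set of other frames, and let $U_t^v$ denote frame t observed at SNR v. The I-MMSE identity [4] states that the derivative in v of the mutual information of this Gaussian channel is its minimum mean square error. Applying it with and without W gives

$$I(U_t;W\mid U_I)=\int_0^{R_t}\mathbb E\big|\mathbb E[f|U_I,U_t^v,W]-\mathbb E[f|U_I,U_t^v]\big|^2\,dv .$$

Lemma 6 therefore yields

$$I(U_t;W\mid U_I)\le KR\,d(t)^{-1-c_1}, \tag{17}$$

with K independent of R and of the step. For the first step this uses only the trivial case $n=0$ of the lemma.

The chain rule now gives $I(y;W)\le KR$. By Pinsker's inequality, for small R each conditional density in (16), divided by $p(y)$, is close to 1 in probability. So the step is weak for $R\le R_0$, with $R_0$ independent of the step.

This closes the induction. It also establishes (17) for any W outside radius $d(t)$ about t.

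### 4.4 The exact exponent

Fix $R\le R_0$. We now use full states, any $a<\alpha/2$, and a new, arbitrarily large M. We claim that every step with large enough inner radius is weak.

Write $Z_1,Z_2,Z_3$ for the states of the step. Let $y_i$ be its frames within distance l of the ith semicircle, and let $y_*$ be the rest. By (17),

$$I(y_*;Z_1,Z_2,Z_3\mid y_1,y_2,y_3)\le Kl^{-c_1}.$$

Let $r$ be the radius of the ith semicircle. Let $W_i$ be the pair of full states at radii $r/2$ and $2r$. These separate $(y_i,Z_i)$ from the other states and from the other two groups of frames. For fixed l,

$$I(y_i;W_i)\to0\quad\text{and}\quad I(y_i;W_i\mid Z_i)\to0\qquad(r\to\infty). \tag{18}$$

To prove this, bound the information in $y_i$ by that in $\theta$ and X on the same frames. The heading's share tends to zero by mixing. By (7), conditioning on $W_i$, with or without $Z_i$, changes the conditional mean of each of these $C_t$ by a variable of variance at most $Kr^{-\alpha}\sum_n(2/3)^{2n}$. Since X includes noise of unit variance, its share is at most $KRl\,r^{-\alpha}$. This proves (18).

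For any $\mathcal I\subset\{1,2,3\}$, compare $p(y\mid Z_i,\ i\in\mathcal I)$ with

$$p(y_*|y_1,y_2,y_3)\prod_{i\in\mathcal I}p(y_i|Z_i)\prod_{i\notin\mathcal I}p(y_i).$$

By the chain rule, their mean relative entropy is at most $Kl^{-c_1}+o(1)$. Their ratio is therefore close to 1 in probability when first l and then the inner radius is large. These approximations cancel exactly in the ratio $\Xi$ of (16). This proves the claim.

Finally, reveal the full states on semicircles about 0 and T, of the largest half-integer radius $r\le T/2$. The two interiors become independent. By the Cauchy–Schwarz inequality and stationarity,

$$m(T)\le\mathbb E\big|\mathbb E[e^{i\theta(0)}\mid U,Z_r]\big|^2 .$$

Symmetry gives $\mathbb E[e^{i\theta(0)}|U]=0$. Apply Lemma 6 with $q=\infty$, starting from a fixed large $r_0$:

$$\liminf_{T\to\infty}\frac{-\log m(T)}{\log T}\ge2a-\frac{\log101}{2\log M}.$$

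Let $M\to\infty$ and $a\to\alpha/2$. Together with (5), this proves Theorem 2. ∎

## 5 Discussion

### 5.1 Beyond correlation

For $\alpha>1/2$ and dim enough light, no processing improves the exponent of a single two-frame correlation. At any fixed light level, a large enough eye does much better. The estimator of Section 3 still compares images by correlation. The images it compares are memories, stabilized by its own estimates at shorter time scales.

None of this contradicts [16] for scenes with finite correlation times. It shows that the absence of a phase transition depends on the scene statistics, even among Gaussian scenes.

### 5.2 Summary and limitations

For large eyes we have found the long-time limit on heading accuracy to leading order in N, and an estimator that attains it. For $\alpha>1/2$ we have also found the exact exponent in dim light, and hence a transition. In the regime of Theorem 1, increasing the light leaves the leading exponent unchanged, while changing the slope of the temporal spectrum alters it according to (4). This contrast could be tested with synthetic movies.

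We have not proved that the limiting exponent exists at fixed N above $R_c$, or that it jumps at $R_c$. We have not determined the dim-light exponent for $\alpha\le1/2$. Our estimator is acausal, and the model ignores motion within a frame. Natural scenes are not Gaussian, and their spectra can be steeper than the range treated here.

## Appendix

**Proof of Lemma 4.** The characters of $\mathbb R\setminus\{0\}$ are $|x|^{i\omega}(\operatorname{sgn}x)^\iota$, with $\iota=0,1$. The transforms of G are Beta integrals:

$$\hat G_\iota(\omega)\propto\left|\frac{\Gamma(\iota/2+\alpha/4+i\omega/2)}{\Gamma(\iota/2+1/2-\alpha/4+i\omega/2)}\right|^2>0 .$$

By the product formula for $\Gamma$, the function $-i\hat G_\iota'/\hat G_\iota$ is the Fourier transform in u of

$$\operatorname{sgn}u\sum_{n\ge0,\ n\equiv\iota\ (2)}\Big(e^{-(n+\alpha/2)|u|}-e^{-(n+1-\alpha/2)|u|}\Big).$$

Let $\chi$ be the function on the group with these two transforms. It is real and odd under inversion, and $G\log|x|=\chi*G$. Plancherel's formula and an integration by parts give

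$$\|\chi\|_2^2=\int_0^\infty\frac{(\cosh\beta u-1)\cosh u}{\sinh^2u}\,du=\beta\int_0^\infty\frac{\sinh\beta u}{\sinh u}\,du=\frac{\pi\beta}2\tan\frac{\pi\beta}2=\pi^2J .$$

The required normalization is $\int(\varphi*G)\,\chi\,d^\times x=1$. Convolution with G is bounded, self-adjoint and injective on the real $L^2$ functions that are odd under inversion, so it has dense range there. The allowed $\varphi$ are dense in that space. Choose $\varphi$ with $\varphi*G$ close to $\chi/\|\chi\|_2^2$, and rescale it. ∎

**Proof of Lemma 5.** First let $u_j$ be any complex variables, measurable as the $\mathcal E_j$ are, with $\|u_j\|_{36}\le1/100$. Put

$$\Pi_j=\prod_{i\le j}(1+u_i),\qquad\zeta_j=\mathbb E\,\Pi_j,\qquad h_j=\mathbb E[\Pi_j\mid\mathcal Q_{j+2}].$$

All three equal 1 for $j\le0$. By the Markov property, $h_j$ is measurable in $\mathcal P_{j+1}$. We prove by induction that

$$|\zeta_j/\zeta_{j-1}-1|\le\tfrac1{10},\qquad\|h_j-\zeta_j\|_2\le|\zeta_j| .$$

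Expand $\Pi_j$ according to the run of factors u that ends at j. This gives

$$h_j=\mathbb E[h_{j-1}\mid\mathcal Q_{j+2}]+\sum_{i=1}^j\mathbb E[u_i\cdots u_j\,h_{i-2}\mid\mathcal Q_{j+2}].$$

Separating even and odd indices and using (8), we have $\|u_i\cdots u_j\|_6\le100^{-(j-i+1)}$. By (c), Hölder's inequality and the induction hypothesis, the sum has $L^2$ norm at most

$$2\sum_{l\ge1}90^{-l}\,|\zeta_{j-1}|\le\tfrac1{10}|\zeta_{j-1}|.$$

By (c), the first term differs from $\zeta_{j-1}$ by at most $\frac12|\zeta_{j-1}|$ in $L^2$. Both claims follow.

Now take $u_j=\lambda v_j$ with $v_j=e^{i\mathcal E_j}-1$. For $|\lambda|\le1/(100\delta)$, the function $\log\zeta_n(\lambda)$ is analytic and bounded by n. Cauchy's estimate gives

$$\log\zeta_n(1)=\sum_j\mathbb Ev_j-\tfrac12\sum_j(\mathbb Ev_j)^2+\sum_{i<j}\big(\mathbb Ev_iv_j-\mathbb Ev_i\,\mathbb Ev_j\big)+O(n\delta^3).$$

Insert $v_j=i\mathcal E_j-\frac12\mathcal E_j^2+O(|\mathcal E_j|^3)$, use the exponential decay of correlations in the double sum, and take real parts. ∎
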